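# Competitive location and design with general attraction and distance: evaluating all candidates at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Site and quality of a new facility are to be chosen so as to maximise profit. Each of $n$ weighted consumers goes to the most attractive facility, and the newcomer wins ties. Plastria and Carrizosa reduced the planar problem to $O(n^3)$ minmax problems on three consumers. Their general method needs $O(n^4)$ operations when these problems have unique solutions, and additional covering problems when they do not. For gravity attraction with Euclidean distances they obtain $O(n^3\log n)$.

We show that the latter bound depends on neither assumption. Take any attraction functions of their model, continuous or not, any consumer-dependent gauges and any closed convex region. The efficient frontier and a maximal profit solution are then obtained from the exact solution of $O(n^3)$ convex or quasiconvex planar problems, each on at most three consumers, and $O(n^3\log n)$ further operations.

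In $\mathbb R^d$, under continuity and strict quasiconvexity assumptions, we use $O(n^{d+1})$ small problems. The further work drops from $O(n^{d+2})$ to $O(n^4\log^2 n)$ for $d=3$, and to $O(n^{d+2-2/(d-1)+\varepsilon})$ for $d\ge4$. The number of small problems is of optimal order for deterministic algorithms that treat attraction as a black box.

**Keywords:** Competitive location, Maxcovering, Minquantile, Gauges, Quasiconvex programming, Complexity.

## 1 Introduction

A firm entering a market must decide where to open its facility and how good to make it. Higher quality draws consumers from farther away, but costs more. We study this trade-off in the model of Plastria and Carrizosa (2001), which extends that of Plastria (1997). Each consumer has its own way of measuring distance and of weighing distance against quality, and patronises only the facility it finds most attractive.

The main structural result for this model is Theorem 8 of Plastria and Carrizosa (2001). In the plane, every efficient solution that captures some demand solves a minmax location problem on at most three of the $n$ consumers. The argument rests on Helly's theorem, following Drezner (1982) and Carrizosa and Plastria (1995).

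Two obstacles separate this theorem from a fast algorithm. First, a three-consumer problem may have infinitely many optimal solutions. The choice among them is then made by solving a maximal covering problem on all consumers. Second, even with one candidate per triplet, computing the demand captured by each candidate takes $O(n^4)$ operations in total. The enumeration method of Matoušek (1995) for abstract problems of this kind also spends linear time per candidate.

The faster methods known to us use the shape of the distance. Plastria and Carrizosa (2001) obtain $O(n^3\log n)$ for gravity attraction and Euclidean distances, where the mediatrices of pairs of consumers are circles or lines. They observe that this approach does not appear to carry over even to $\ell_p$ norms. Carrizosa and Plastria (1998) treat inflated Euclidean and polyhedral distances. Among recent related results, Bose, Miraftab and Tuttle (2026) update weights along bisectors for homothets of a single convex set, and Petručeņa (2026) places a Euclidean ball of fixed radius in $\mathbb R^d$ in time $O(n^d)$. Arrangement techniques apply more widely to algebraic data of bounded degree. All these methods need curves or surfaces that cross a bounded number of times, and the general model offers no such bound.

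We remove both obstacles without adding any assumption to the planar model. The first is removed by a tie-breaking rule that leaves one candidate per triplet. Ordinary lexicographic tie-breaking only guarantees that five consumers determine the solution; see Amenta, Bern and Eppstein (1999) and Eppstein (2004).

The second is removed by a counting identity. Whether the candidate of a triplet captures a consumer $e$ is a question about four consumers. We write the answer as a signed sum of terms, each involving $e$ and only two members of the triplet. These terms can be summed over all $e$ by sorting, and no mediatrix is constructed. The outcome is Theorem 7: $O(n^3)$ small problems and $O(n^3\log n)$ further operations suffice. As in the earlier work, the small problems are supposed to be solved exactly. For gravity attraction with Euclidean distances this equals the known bound; the gain is in the general case.

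Several ingredients are borrowed. Bukh and Jeffs (2022) use Helly's theorem on vertical lines to describe the intersections of planar convex sets through pairs, in order to count intersection patterns. Writing a convex set as a signed sum of unbounded ones is a classical device. Mapping a barycentric subdivision to points chosen in intersections is familiar from proofs of the nerve theorem.

Section 2 recalls the model and Section 3 treats the plane. Section 4 extends the method to higher dimension under regularity assumptions. Section 5 shows that the order of the number of small problems cannot be lowered in a black-box setting.

## 2 The model and its bicriterion form

Let $A$ be a set of $n\ge2$ consumers with weights $\omega_a>0$. The new facility has a site $x$ in a nonempty closed convex set $S\subseteq\mathbb R^d$ and a quality $\alpha\ge\alpha_0>0$. The distance $\mathrm{dist}_a:\mathbb R^d\to[0,+\infty[$ is convex with bounded level sets, as is any gauge distance from the site of $a$.

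The attraction $\mathcal A_a(\alpha,\rho)$ felt at distance $\rho$ is nondecreasing in $\alpha$, nonincreasing in $\rho$, and upper-semicontinuous in each. Consumer $a$ is captured when this attraction is at least the highest attraction $\mu_a$ exerted by a competitor. By Theorem 2 of Plastria and Carrizosa (2001), there is a nondecreasing lower-semicontinuous *decisive quality function* $\mathcal B_a:[0,+\infty[\to[\alpha_0,+\infty]$ such that $a$ is captured exactly when
$$\mathcal D_a(x):=\mathcal B_a(\mathrm{dist}_a(x))\le\alpha .$$
The captured weight and the profit are
$$CW(\alpha,x)=\sum\{\omega_a:\mathcal D_a(x)\le\alpha\},\qquad \Pi(\alpha,x)=\pi\big(\sigma(CW(\alpha,x)),\gamma(\alpha)\big).$$
Sales $\sigma$ and cost $\gamma$ are strictly increasing, and $\pi$ increases strictly with sales and decreases strictly with cost.

Fix $x_0\in S$. A site farther than $x_0$ from every consumer is never better than $x_0$, and the other sites form a bounded set. After intersection with a large box we may therefore assume that **$S$ is compact**.

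A feasible pair $(\alpha,x)$ is *efficient* if it is nondominated for the criteria $\min\alpha$ and $\max CW$. The value pairs $(\alpha,CW(\alpha,x))$ of efficient solutions form the *efficient frontier*. By computing the frontier we mean listing these pairs with one site for each.

**Lemma 1** *Let $\mathcal L$ be a finite list of entries $(\alpha,x,W)$, with $(\alpha,x)$ feasible and $W\le CW(\alpha,x)$. Suppose that for every feasible $(\alpha',x')$ some entry has $\alpha\le\alpha'$ and $W\ge CW(\alpha',x')$. Then the entries whose pair $(\alpha,W)$ is nondominated in $\mathcal L$ satisfy $W=CW(\alpha,x)$. Their pairs form the efficient frontier, and one of these entries maximises profit.*

**Proof.**
Take a nondominated entry $(\alpha,x,W)$ and a feasible $(\alpha',x')$ with $\alpha'\le\alpha$ and $CW(\alpha',x')\ge W$. Some entry is at least as good as $(\alpha',CW(\alpha',x'))$, so both inequalities are equalities. Hence $W=CW(\alpha,x)$ and $(\alpha,x)$ is efficient. Every feasible solution is matched or dominated by a nondominated entry, which gives the other claims. □

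The nondominated entries are found by sorting, in $O(|\mathcal L|\log|\mathcal L|)$ operations. Throughout, an *operation* is an arithmetic operation, a comparison, a table access or an evaluation of profit from a value pair.

The difficulty is to obtain the weights $W$. The following example shows why we do not update them along mediatrices.

**Example 2**
Use Euclidean distances and $\alpha_0=1$. Place $a$ and $b$ at $(0,\pm1)$ and $e$ at the origin, with
$$\mathcal B_a(\rho)=\mathcal B_b(\rho)=1+\rho^2,\qquad \mathcal B_e(\rho)=2+\rho^2+k^{-1}\sin(k\rho^2).$$
The mediatrix of $a$ and $b$ is the horizontal axis. At $(t,0)$, the least quality capturing $a$ and $b$ also captures $e$ exactly when $\sin(kt^2)\le0$. As $k$ grows, the status of $e$ changes arbitrarily often along a fixed segment.

We write $[\,\cdot\,]$ for the truth value, 0 or 1, of a statement. Helly's theorem is used in the following form: a finite family of convex sets in $\mathbb R^d$, closed or not, with empty intersection has at most $d+1$ members with empty intersection.

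## 3 Location in the plane

In this section $d=2$ and $x=(x^1,x^2)$.

### 3.1 One candidate per triplet

For a nonempty set $R$ of consumers consider
$$\alpha_R=\min_{x\in S}\max_{a\in R}\mathcal D_a(x).\tag{$P_R$}$$
To single out one optimal solution, put $r_a(\alpha)=\inf\{\rho\ge0:\mathcal B_a(\rho)\ge\alpha\}$, with $\inf\emptyset=+\infty$, and
$$\hat{\mathcal B}_a(\rho)=\big(\mathcal B_a(\rho),\ \rho-r_a(\mathcal B_a(\rho))\big).$$
The second component is nonnegative, and measures how far $\rho$ lies inside a flat piece of $\mathcal B_a$. We compare vectors lexicographically, so $\hat{\mathcal B}_a$ is strictly increasing. The *key* of $x$ for consumer $a$ is the four-component vector
$$K_a(x)=\big(\hat{\mathcal B}_a(\mathrm{dist}_a(x)),\,x^1,\,x^2\big).$$
For a four-component vector $\lambda$ let
$$C_a(\lambda)=\{x\in S:K_a(x)\le\lambda\},\qquad C_R(\lambda)=\bigcap_{a\in R}C_a(\lambda).$$

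**Lemma 3**

1. *The sets $C_a(\lambda)$ and $\{x\in S:K_a(x)<\lambda\}$ are convex.*
2. *The function $\max_{a\in R}K_a$ has a least value $\lambda_R$ on $S$. It is attained at a unique point $x_R$, which is optimal for $(P_R)$.*
3. *Some nonempty $T\subseteq R$ with $|T|\le3$ has $\lambda_T=\lambda_R$.*

**Proof.**
The key $K_a$ orders points in the same way as $(\mathrm{dist}_a(x),x^1,x^2)$. Let $K_a(p)\le K_a(q)$ and let $z$ lie strictly between $p$ and $q$. By convexity $\mathrm{dist}_a(z)\le\mathrm{dist}_a(q)$. Equality forces $\mathrm{dist}_a(p)=\mathrm{dist}_a(q)$, and then $p$, hence also $z$, precedes $q$ lexicographically. So $K_a(z)\le K_a(q)$, which proves part 1.

For $s\ge0$ we have
$$\hat{\mathcal B}_a(\rho)\le(\alpha,s)\iff \mathcal B_a(\rho)\le\alpha\ \text{ and }\ \rho\le r_a(\alpha)+s ,$$
because $\mathcal B_a(\rho)<\alpha$ implies $\rho\le r_a(\alpha)$. This is a closed condition on $\rho$. The level sets in $S$ of $\max_{a\in R}\hat{\mathcal B}_a(\mathrm{dist}_a(\cdot))$, taken at attained values, are therefore nested, nonempty and compact. Their intersection is nonempty and compact, and its lexicographically first point is $x_R$. The first component of $\max_{a\in R}K_a$ is the objective of $(P_R)$, and the last two determine the point. This proves part 2.

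Finally, the convex sets $\{x\in S:K_a(x)<\lambda_R\}$, $a\in R$, have empty intersection. By Helly's theorem so do at most three of them, indexed by some $T$. Then $\lambda_T\ge\lambda_R$, and the reverse inequality is clear. □

It follows that
$$C_R(\lambda)\ne\emptyset\iff\lambda_R\le\lambda\iff x_R\in C_R(\lambda),\qquad C_R(\lambda_R)=\{x_R\}.\tag{1}$$

From now on, solving $(P_R)$ means finding $\lambda_R$. When $(P_R)$ has several optimal solutions, one minimises over them the convex function $\max_{a\in R}(\mathrm{dist}_a(x)-r_a(\alpha_R))$, then $x^1$, then $x^2$. No consumer outside $R$ is involved.

For $T\subseteq A$ with $1\le|T|\le3$ and $\alpha_T<+\infty$, define
$$W_T=\sum_{e\in A}\omega_e\,[x_T\in C_e(\lambda_T)].$$
Let $\mathcal L$ consist of the entries $(\alpha_T,x_T,W_T)$ together with $(\alpha_0,x_0,0)$.

This list satisfies the hypotheses of Lemma 1. Clearly $W_T\le CW(\alpha_T,x_T)$. If $(\alpha',x')$ captures a nonempty set $R$, the set $T$ of Lemma 3 has $\alpha_T=\alpha_R\le\alpha'$, and $W_T$ counts every member of $R$. If it captures nobody, the extra entry serves.

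### 3.2 A counting identity

The next two lemmas concern arbitrary convex sets $C_a\subseteq\mathbb R^2$, indexed by a finite set $T$, whose intersection is a single point $x$. We again write $C_U=\bigcap_{a\in U}C_a$.

A *frame* consists of two sets $U,V\subseteq T$, each of cardinality at most 2, and elements $b\in U$ and $c\in V$, possibly equal, such that

- neither $C_b$ nor $C_c$ meets the open vertical half-line going down from $x$;
- $C_U$ has no point with abscissa smaller than $x^1$, and $C_V$ has no point with abscissa larger than $x^1$.

A typical case is that of the half-planes $z^2\le0$, $z^2\ge-z^1$ and $z^2\ge z^1$. Calling them $C_a,C_b,C_c$, one takes $U=\{a,b\}$ and $V=\{a,c\}$.

**Lemma 4** *A frame always exists.*

**Proof.**
Take $x=0$. Let $T^+$ index the sets that miss the open downward half-line. It is nonempty, since otherwise all sets would contain $(0,-\delta)$ for small $\delta>0$.

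Suppose no suitable $U$ and $b$ exist. Then $C_a\cap C_b$ has a point of negative abscissa whenever $a\in T$ and $b\in T^+$. In particular every $C_a$ has such a point. If $a,a'\notin T^+$, both sets contain the segment from $0$ to some $(0,-\delta)$. Each also contains a point to the left of this segment, so both contain $(-\eta,-\delta/2)$ for small $\eta>0$.

Thus any two of the sets share a point of negative abscissa. Since they also share $0$, they meet on the line $z^1=-\eta$ for all small $\eta>0$. Helly's theorem on such a line gives a common point other than $0$, a contradiction. The existence of $V$ and $c$ follows by symmetry. □

**Lemma 5** *Fix a frame. Let $E$ be a convex set that either contains $x$ or misses the closed vertical half-line going up from $x$. For $i=b,c$ let $p_i$ be a point that belongs to $C_i\cap E$ if this set is nonempty, and put $h_i=[p_i^1>x^1]$. Then*
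$$[x\in E]=[C_U\cap E\ne\emptyset]\,(1-h_b)+[C_{\{b,c\}}\cap E\ne\emptyset]\,(h_b-h_c)+[C_V\cap E\ne\emptyset]\,h_c .$$

**Proof.**
If $x\in E$, all three intersections are nonempty and the right-hand side adds up to 1.

Let $x\notin E$. The vertical line through $x$ misses $E$ from $x$ upwards, and misses $C_b$ and $C_c$ below $x$. Hence each of the convex sets $C_b\cap E$ and $C_c\cap E$ lies strictly on one side of this line.

If $C_U\cap E\neq\emptyset$, then $C_b\cap E$ lies on the right, so $h_b=1$. If $C_{\{b,c\}}\cap E\neq\emptyset$, both sets lie on the same side, so $h_b=h_c$. If $C_V\cap E\neq\emptyset$, then $C_c\cap E$ lies on the left, so $h_c=0$. All three terms therefore vanish. □

Reflection in a horizontal line gives versions of both lemmas with "up" and "down" exchanged. We then speak of a *reflected frame*.

The sets $C_e(\lambda)$ need not satisfy the hypothesis on $E$, but they are signed sums of sets that do. Associate with each $e\in A$ three auxiliary consumers $e^\downarrow,e^\uparrow,e^\updownarrow$, its *shadows*. They have the decisive quality function $\mathcal B_e$, and their respective distances to $x$ are
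$$\min_{s\ge0}\mathrm{dist}_e(x^1,x^2+s),\qquad \min_{s\le0}\mathrm{dist}_e(x^1,x^2+s),\qquad \min_{s\in\mathbb R}\mathrm{dist}_e(x^1,x^2+s).$$
For a gauge, this replaces the site of $e$ by a vertical half-line or line.

These functions are finite and convex. The proof of Lemma 3 did not use boundedness of level sets, so that lemma and (1) also hold when $R$ contains shadows.

By convexity along the vertical line through $x$, one of the first two minima equals the third, and the other equals $\mathrm{dist}_e(x)$. Hence
$$[x\in C_e(\lambda)]=[x\in C_{e^\downarrow}(\lambda)]+[x\in C_{e^\uparrow}(\lambda)]-[x\in C_{e^\updownarrow}(\lambda)].\tag{2}$$

For $R\subseteq A$ with $1\le|R|\le2$, $b\in R$ and $\tau\in\{\downarrow,\uparrow,\updownarrow\}$, define
$$N^\tau_{R,b}(\lambda,t)=\sum_{e\in A}\omega_e\,[\lambda_{R\cup\{e^\tau\}}\le\lambda]\,[x^1_{\{b,e^\tau\}}>t].$$

**Lemma 6** *Let $T\subseteq A$ have $1\le|T|\le3$ and $\alpha_T<+\infty$, and put $\lambda=\lambda_T$, $t=x_T^1$. For $\tau=\downarrow,\updownarrow$ let $(U,V,b,c)$ be a frame of the sets $C_a(\lambda)$, $a\in T$, and for $\tau=\uparrow$ a reflected frame. Put*
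$$W^\tau=N^\tau_{U,b}(\lambda,-\infty)-N^\tau_{U,b}(\lambda,t)+N^\tau_{\{b,c\},b}(\lambda,t)-N^\tau_{\{b,c\},c}(\lambda,t)+N^\tau_{V,c}(\lambda,t).$$
*Then $W_T=W^\downarrow+W^\uparrow-W^\updownarrow$.*

**Proof.**
By (1) the sets meet in the single point $x_T$, so the frames exist.

Let $E=C_{e^\tau}(\lambda)$ and suppose $x_T\notin E$. The vectors $K_{e^\tau}(x_T)$ and $\lambda$ have the same last two components. So $\hat{\mathcal B}_e(\mathrm{dist}_{e^\tau}(x_T))$ strictly exceeds the pair formed by the first two components of $\lambda$. The distance of $e^\tau$ does not decrease upwards if $\tau=\downarrow,\updownarrow$, and does not decrease downwards if $\tau=\uparrow$. Hence $E$ misses the corresponding half-line.

Lemma 5, or its reflection, therefore applies to $E$. By (1) we may take $p_i=x_{\{i,e^\tau\}}$, and replace $[C_R(\lambda)\cap E\ne\emptyset]$ by $[\lambda_{R\cup\{e^\tau\}}\le\lambda]$. Multiplying by $\omega_e$ and summing gives $W^\tau=\sum_e\omega_e[x_T\in C_{e^\tau}(\lambda)]$. Now use (2). □

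### 3.3 The algorithm

A frame is found by *side tests*. Such a test asks whether $C_R(\lambda_T)$, for $R\subseteq T$ with $|R|\le2$, meets one of four regions: the open half-planes left and right of $x_T$, and the open half-lines below and above it.

Each region lies entirely before or entirely after $x_T$ in lexicographic order. On it, the condition $K_a(z)\le\lambda_T$ is just a weak or strict upper bound on $\mathrm{dist}_a(z)$. A side test is thus a convex feasibility problem involving $S$, a half-plane or half-line, and at most two balls.

By a *small problem* we mean a side test, or a problem $(P_R)$ with $|R|\le3$ in which at most one member is a shadow.

**Planar algorithm**

**Step 1** Solve $(P_T)$ for all $T\subseteq A$ with $1\le|T|\le3$. Solve $(P_{R\cup\{e^\tau\}})$ for all $R\subseteq A$ with $1\le|R|\le2$ and all shadows $e^\tau$.

**Step 2** For each $T$ with $\alpha_T<+\infty$, find a frame and a reflected frame. Record the fifteen values of functions $N^\tau_{R,b}$ requested by Lemma 6.

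**Step 3** For each function $N^\tau_{R,b}$, compute all its requested values together.

**Step 4** Form the weights $W_T$ and the list $\mathcal L$. Keep its nondominated entries and select one of highest profit.

**Theorem 7** *In the plane, for all attraction functions, distances and regions allowed in Section 2, this algorithm computes the efficient frontier and a maximal profit solution. It uses the exact solution of $O(n^3)$ small problems, and $O(n^3\log n)$ further operations.*

**Proof.**
Correctness follows from Lemma 6 and from the fact that $\mathcal L$ satisfies Lemma 1. Step 1 solves $O(n^3)$ problems, and Step 2 needs a bounded number of side tests for each $T$.

Consider one function $N^\tau_{R,b}$ with $q$ requests $(\lambda,t)$. Build a balanced binary tree whose leaves are the consumers $e$, sorted by $x^1_{\{b,e^\tau\}}$. Each node stores the total weight of the activated leaves below it, initially zero.

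Sort the vectors $\lambda_{R\cup\{e^\tau\}}$ together with the requested vectors $\lambda$, placing requests last in case of equality, and scan them in increasing order. At the vector of a consumer, activate its leaf. At a request, read off the activated weight to the right of $t$. This takes $O((n+q)\log(n+q))$ operations.

There are $O(n^2)$ functions and $O(n^3)$ requests in all, so Step 3 takes $O(n^3\log n)$ operations. So does Step 4. □

For explicit data, Theorem 7 gives running times. We use the real RAM on which roots of polynomials of bounded degree take constant time. Semialgebraic problems of bounded size are then solved in constant time.

**Corollary 8** *Let $S$ and the distances be semialgebraic of bounded complexity. Let each $\mathcal B_a$ be given by a sorted table of at most $m$ intervals, on each of which it is $+\infty$ or semialgebraic of bounded complexity. Then the planar problem is solved in time $O(nm+n^3(\log n+\log^2m))$.*

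**Proof.**
For given $\alpha$, bisection finds the intervals $\{\mathcal B_a\le\alpha\}$ and $\{\mathcal B_a<\alpha\}$ in time $O(1+\log m)$. Once they are known, the test $\alpha_R\le\alpha$ is a semialgebraic problem of bounded size. So are a side test at quality $\alpha$ and, if $\alpha=\alpha_R$, the computation of $\lambda_R$.

To find $\alpha_R$, bisect for each $a\in R$ among the values of $\mathcal B_a$ at its breakpoints. After $O(1+\log m)$ tests, $\alpha_R$ is confined to an interval with no such value in its interior. There only one piece of each $\mathcal B_a$ matters, and $\alpha_R$ is found in constant time. Each small problem thus takes time $O(1+\log^2m)$. □

This covers, for instance, tabulated piecewise linear decisive qualities with jumps, combined with $\ell_p$ norms for fixed rational $p\ge1$.

## 4 Location in higher dimension

Higher dimensions arise when the site describes the attributes of a product. In this section $d\ge3$ is fixed, and we add the following assumption.

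**(R)** Each $\mathcal D_a$ equals $\max\{\alpha_0,F_a\}$, where $F_a:\mathbb R^d\to\mathbb R$ is continuous and $F_a(z)<\max\{F_a(p),F_a(q)\}$ whenever $z$ lies strictly between distinct points $p$ and $q$.

For gauges with strictly convex unit balls and $0<\mu_a<+\infty$, this holds for gravity attraction. It also holds for additive attraction with continuous, strictly increasing transport cost.

### 4.1 Bases and normals

For nonempty $R\subseteq A$, the problem
$$\beta_R=\min_{x\in S}\max_{a\in R}F_a(x)\tag{$Q_R$}$$
has a unique solution $y_R$. Put $\beta_\emptyset=-\infty$, and call $e\in R$ *essential* in $R$ if $\beta_{R\setminus\{e\}}<\beta_R$.

For an essential $e$, the convex sets
$$Z=\{z:F_e(z)<\beta_R\},\qquad Y=\{y\in S:F_a(y)\le\beta_R\text{ for all }a\in R\setminus\{e\}\}$$
are disjoint. This is clear if $R=\{e\}$. Otherwise a common point, moved slightly towards $y_{R\setminus\{e\}}$, would have value below $\beta_R$. In particular $F_e(y_R)=\beta_R$. Since $Z$ is open, there is a *normal* $\theta_{R,e}$ with
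$$\langle\theta_{R,e},z-y\rangle>0\qquad(z\in Z,\ y\in Y).\tag{3}$$
When $F_e$ has a nonzero gradient at $y_R$, its negative will do. Solving $(Q_R)$ will mean finding $\beta_R$, $y_R$ and these normals.

A *basis* is a nonempty set all of whose members are essential. Any nonempty $R$ contains a basis $T$ with $\beta_T=\beta_R$, and then $y_T=y_R$ by uniqueness. By Helly's theorem a basis has at most $d+1$ members. As in Section 3.1, Lemma 1 applies to the list formed by $(\alpha_0,x_0,0)$ and, for every basis $T$, the entry
$$\big(\max\{\alpha_0,\beta_T\},\,y_T,\,W_T\big),\qquad W_T=\sum_{e\in A}\omega_e[F_e(y_T)\le\beta_T].$$
Direct computation of these weights takes $O(n^{d+2})$ operations.

**Lemma 9** *If $T$ is a basis with $d+1$ members, the vectors $\theta_{T,a}$, $a\in T$, are the vertices of a simplex with $0$ in its interior.*

**Proof.**
Take $y_T=0$, and put $O_a=\{F_a<\beta_T\}$ and $q_a=y_{T\setminus\{a\}}$. Then $q_a\in S$, and $q_a\in O_b$ for $b\ne a$. The $d+2$ sets $S$ and $O_a$ have no common point, so Helly's theorem gives $\bigcap_aO_a=\emptyset$.

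For every sufficiently small vector $w$, the points $q_a'=q_a+w$ still satisfy $q'_a\in O_b$ for $b\neq a$. By Radon's theorem there are $I\subsetneq T$ and a point
$$z\in\mathrm{conv}\big(\{0\}\cup\{q'_a:a\in I\}\big)\cap\mathrm{conv}\{q'_a:a\notin I\}.$$
The second hull lies in $O_b$ for $b\in I$. By (R), every nonzero point of the first hull lies in $O_b$ for $b\notin I$. So $z=0$, and $-w\in\mathrm{conv}\{q_a:a\in T\}$. Thus $0$ is interior to this simplex.

Every $v\ne0$ is then a nonnegative combination of the $q_b$ that omits some $q_a$. By (3), $\langle\theta_{T,a},v\rangle>0$. Hence the normals lie in no closed half-space bounded by a hyperplane through $0$. □

### 4.2 The identity

Fix a basis $T$ with $d+1$ members, a consumer $e\in A$ and a new symbol $*$. To each nonempty proper subset $G$ of $T\cup\{*\}$ we assign a type and a vector $v_G$. Below, $V$ denotes a proper subset of $T$.

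- If $G=V\cup\{*\}$ and $\beta_{V\cup\{e\}}<\beta_T$, then $G$ is *primal* and $v_G=y_{V\cup\{e\}}-y_T$.
- If $G=V\cup\{*\}$ and $\beta_{V\cup\{e\}}\ge\beta_T$, then $G$ is *dual* and $v_G=\theta_{V\cup\{e\},e}$. This normal exists because $\beta_V<\beta_T$.
- If $G\subseteq T$, then $G$ is *dual*. We put $v_G=\sum_{a\in G}\theta_{T,a}$ for $G\ne T$, and $v_T=0$.

If $G$ is primal, $G'$ is dual and one contains the other, then
$$\langle v_G,v_{G'}\rangle>0.\tag{4}$$
To see this, let $G=V\cup\{*\}$ and apply (3) with $z=y_{V\cup\{e\}}$ and $y=y_T$. If $*\in G'$, use $F_e(z)<\beta_T$. Otherwise $G'\subseteq V$, and $F_a(z)<\beta_T$ for each $a\in G'$.

Let $o$ be an ordering of $T\cup\{*\}$, and $\mathrm{sgn}(o)$ its sign relative to a fixed ordering. Let $G_i$ consist of its first $i$ elements, and let $j$ be the position of $*$. The primal sets among $G_1,\dots,G_{d+1}$, if any, are consecutive and begin with $G_j$.

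Put $t_o(e)=0$ unless exactly $d-1$ of these sets are primal. In that case $j\le3$, exactly two sets are dual, and we put $t_o(e)=\iota\kappa$, with the following two factors. Write $\bar v$ for the first $d-2$ coordinates of $v$ and $\tilde v$ for the last two, and list vectors in the order of the $G_i$.

- $\iota$ is the orientation sign of the simplex formed by the primal $\bar v_{G_i}$, if it contains $\xi=(\eta,\eta^2,\dots,\eta^{d-2})$ for all small $\eta>0$. Otherwise $\iota=0$.
- $\kappa$ is the sign of the determinant of the two dual $\tilde v_{G_i}$, if their cone contains $\zeta=(1,\eta)$ for all small $\eta>0$. Otherwise $\kappa=0$.

**Lemma 10** *There is a sign $\delta_T=\pm1$, independent of $e$, such that*
$$\sum_o\mathrm{sgn}(o)\,(-1)^{(j-1)(d-1)}\,t_o(e)=\delta_T\,[F_e(y_T)<\beta_T].\tag{5}$$
*Moreover, $F_e(y_T)<\beta_T$ holds if and only if all sets containing $*$ are primal.*

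**Proof.**
The sets $G$ are the vertices of the barycentric subdivision $\Sigma$ of the boundary of a $(d+1)$-simplex. This is a $d$-sphere. Its $d$-simplices are the chains $G_1,\dots,G_{d+1}$, oriented by $\mathrm{sgn}(o)$.

For $z\in\Sigma$ with barycentric coordinates $z_G$, put
$$p(z)=\sum_{G\text{ primal}}z_Gv_G,\qquad u(z)=\sum_{G\text{ dual}}z_Gv_G,\qquad h(z)=\sum_{G\text{ primal}}z_G-\sum_{G\text{ dual}}z_G .$$
For a diagonal matrix $M$ with entries in $[0,1]$, define
$$\Phi_M(z)=\big(Mp(z)+(I-M)u(z),\ h(z)\big)\in\mathbb R^{d+1}.$$
This map never vanishes. Indeed, $h(z)=0$ implies $\langle p(z),u(z)\rangle>0$ by (4), whereas $Mp+(I-M)u=0$ implies $p^iu^i\le0$ for every coordinate $i$.

All $\Phi_M$ are therefore homotopic in $\mathbb R^{d+1}\setminus\{0\}$ and have the same degree. The degree is the signed number of preimages of a ray from $0$, provided $\Phi_M/\|\Phi_M\|$ is a local homeomorphism at each preimage; see Hatcher (2002, Section 2.2). We compute it in three ways.

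*First, let $F_e(y_T)\ge\beta_T$ and take $M=I$.* A preimage of the ray through $(0,1)$ would express $y_T$ as a convex combination of points of $\{F_e<\beta_T\}$. This is impossible, so the degree is 0.

*Second, let all sets containing $*$ be primal and take $M=0$.* The map then does not depend on $e$. A preimage of the ray through $(0,-1)$ has $u(z)=0$ and positive weight on the dual vertices. By Lemma 9 any $d$ of the $\theta_{T,a}$ are linearly independent, so all this weight is on the vertex $T$. That vertex has no primal neighbour, so it is the only preimage.

On the simplices containing this vertex we have $h=-1$. Also $u$ maps their union homeomorphically onto a neighbourhood of $0$, since the image cones subdivide the cones over the facets of the simplex of Lemma 9. So the degree is a sign $\delta_T$ independent of $e$.

If $F_e(y_T)<\beta_T$, we are in the second case. Indeed, for $a\in T\setminus V$, a small move from $y_T$ towards $y_{T\setminus\{a\}}$ shows that $\beta_{V\cup\{e\}}<\beta_T$. The two cases exclude each other because their degrees differ. This proves the last claim, and shows that the degree equals the right-hand side of (5).

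*Third, take $M=\mathrm{diag}(1,\dots,1,0,0)$.* Primal vertices go to $(\bar v_G,0,1)$ and dual vertices to $(0,\tilde v_G,-1)$. Preimages of the ray through $(\xi,\zeta,1)$ correspond to numbers $c_G\ge0$, supported on a chain, with
$$\sum_{\text{primal}}c_G\bar v_G=\xi,\qquad \sum_{\text{dual}}c_G\tilde v_G=\zeta,\qquad c:=\sum_{\text{primal}}c_G=1+\sum_{\text{dual}}c_G .$$

Near $0$, each of the finitely many convex hulls of vectors $\bar v_G$ is empty or coincides with a cone. For small $\eta$ and any $c\ge1$, such a hull therefore contains $\xi/c$ exactly when it contains $\xi$, and it must then have full dimension. Likewise $\zeta$ is not a multiple of any $\tilde v_G$. So at least $d-1$ primal and two dual coefficients are positive. A chain has at most $d+1$ members, so the preimage is interior to a simplex with $t_o(e)\ne0$.

Conversely, such a simplex contains exactly one preimage: $\zeta$ determines the dual coefficients, these determine $c$, and $\xi$ then determines the primal coefficients.

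Finally, consider the matrix whose columns are the images of the vertices of this simplex. Moving the $j-1$ leading dual columns past the $d-1$ primal ones makes it block triangular, after a fixed permutation of rows. Its determinant thus has sign $(-1)^{(j-1)(d-1)}\iota\kappa$, up to a sign depending only on $d$, which we absorb in $\delta_T$. Hence the degree gives the left-hand side of (5). □

### 4.3 Summing over the consumers

We use two known results. In both, weights may have either sign and inequalities may be weak or strict.

**(S1)** Given $n$ weighted points and $n$ query points in $\mathbb R^3$, the weights dominated coordinatewise by the query points can all be found in $O(n\log^2n)$ operations (Bentley, 1980).

**(S2)** Fix $q\ge2$, $k$ and $\varepsilon>0$, and let $n\le s\le n^q$. A set of $n$ weighted $k$-tuples of points of $\mathbb R^q$ can be preprocessed in $O(s^{1+\varepsilon})$ operations for the following queries. Given $k$ half-spaces, find the weight of the tuples whose $i$-th point lies in the $i$-th half-space for all $i$. Each query takes $O(n^{1+\varepsilon}/s^{1/q})$ operations. This is multilevel range searching; see Chazelle, Sharir and Welzl (1992), Matoušek (1993) and Agarwal and Erickson (1999). With $s=n^{2q/(q+1)}$, preprocessing and $n$ queries take $O(n^{2-2/(q+1)+\varepsilon})$ operations, after adjusting $\varepsilon$.

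**Theorem 11** *Let $d\ge3$ be fixed and assume (R). Given the exact solutions of the $O(n^{d+1})$ problems $(Q_R)$ with $|R|\le d+1$, including their normals, the efficient frontier and a maximal profit solution can be computed in*

1. *$O(n^4\log^2n)$ operations if $d=3$;*
2. *$O(n^{d+2-2/(d-1)+\varepsilon})$ operations, for any fixed $\varepsilon>0$, if $d\ge4$.*

**Proof.**
By Lemma 1 it suffices to find all $W_T$. If $|T|\le d$, then $e$ is counted exactly when $\beta_{T\cup\{e\}}=\beta_T$. These bases take $O(n^{d+1})$ operations altogether. Let now $|T|=d+1$.

We first count the consumers with $F_e(y_T)=\beta_T$. For such an $e$, Lemma 10 gives $V\subsetneq T$ with $\beta_{V\cup\{e\}}\ge\beta_T$. The set $R=V\cup\{e\}$ then has $(\beta_R,y_R)=(\beta_T,y_T)$, and $e$ is essential in it. Conversely, an essential member $e$ of a set with this value and solution has $F_e(y_T)=\beta_T$. So we group the sets $R$ by $(\beta_R,y_R)$, and add the weights of the distinct essential consumers in each group. This takes $O(n^{d+1}\log n)$ operations.

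The weight of the consumers with $F_e(y_T)<\beta_T$ is obtained by multiplying (5) by $\omega_e$, summing over $e$ and taking the absolute value. It remains to compute $\sum_e\omega_et_o(e)$ for every $T$ and every ordering $o$ with $j\le3$.

Group the pairs $(T,o)$ by the sequence of the first $d+1$ entries of $o$. These entries are $*$ and $d$ consumers, so there are $O(n^d)$ groups, each with at most $n$ members. Within a group, $t_o(e)$ is a product of three factors.

- The condition that exactly $d-1$ sets be primal says that $\beta_T$ lies in an interval depending only on $e$.
- The factor $\iota$ is a sign depending only on $e$, times the indicator that $\bar y_T$ lies in a partly open simplex of $\mathbb R^{d-2}$ depending only on $e$. This simplex is an intersection of $d-1$ open or closed half-spaces.
- The factor $\kappa$ depends only on $e$ if $j=1$, and only on $T$ if $j=3$. If $j=2$, its first vector depends only on $T$ and its second only on $e$. It vanishes if either vector is zero. Otherwise it equals $[\varphi-\varphi'>180^\circ]-[\varphi'-\varphi>180^\circ]$, where $\varphi,\varphi'\in\,]0^\circ,360^\circ]$ are the polar angles of the two vectors. Angles are only compared, which needs no trigonometry.

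For $d=3$ the simplex is an interval. The required sums are then combinations of a bounded number of dominance sums in three variables, and (S1) gives $O(n\log^2n)$ operations per group.

For $d\ge4$, each condition is a linear inequality in at most $d-2$ variables depending on $T$, with coefficients depending on $e$. Scale it so that one coefficient is $\pm1$. Split the consumers into a bounded number of classes, according to the position and sign of that coefficient and the strictness of each inequality. The remaining coefficients form a point of $\mathbb R^{d-2}$, required to lie in a half-space given by $T$. So (S2) with $q=d-2$ gives $O(n^{2-2/(d-1)+\varepsilon})$ operations per group. □

## 5 Lower bounds

Suppose an algorithm knows all the data except the functions $\mathcal B_a$, about which it may ask *questions* of three kinds:

- the value of one $\mathcal B_a$ at one distance;
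- the solution of one problem $(P_R)$ or $(Q_R)$, where $R$ may have any size and, in the plane, may include shadows;
- the intervals $\{\mathcal B_a\le\alpha\}$ and $\{\mathcal B_a<\alpha\}$ of all consumers at one quality $\alpha$.

One question of the last kind settles a side test, and even a whole maximal covering problem at fixed quality.

**Theorem 12** *Let $d\ge2$, $m\ge2$ and $n=(d+1)m$, and let distances be Euclidean.*

1. *There is an instance with gravity attraction whose efficient frontier has at least $m^{d+1}$ points.*
2. *Any deterministic algorithm that finds a maximal profit solution must ask at least $m^{d+1}$ questions in the worst case. This holds even under (R) and with profit equal to sales minus cost.*

**Proof.**
Let $s_0,\dots,s_d$ be unit vectors forming a regular simplex centred at $0$. Let $S$ be the unit ball, $\alpha_0=1/2$ and $L=m^{d+1}$. Place at $s_i$ the consumers $(i,j)$, $0\le j<m$, with weight $L$ if $j=0$ and weight $m^i$ otherwise. For a small $\eta>0$, give them the attraction $\alpha(1-\eta jm^i)/\rho$ and the threshold $\mu=1$. Then
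$$\mathcal D_{(i,j)}(x)=\max\Big\{\frac12,\ \frac{\|x-s_i\|}{1-\eta jm^i}\Big\}.$$

For $0\le k<L$, write $k=\sum_ij_im^i$ in base $m$. Let $b_k$ be the least quality with which the consumers $(0,j_0),\dots,(d,j_d)$ can be captured together. Since $\sum_i\|x-s_i\|\ge\sum_i(1-\langle x,s_i\rangle)=d+1$, we have
$$b_k\ge f_k:=\frac{d+1}{d+1-\eta k}.$$
The equations $1-\langle x,s_i\rangle=f_k(1-\eta j_im^i)$ are consistent, because both sides sum to $d+1$. Their solution satisfies $\|x\|=O(\eta)$, so $\|x-s_i\|=1-\langle x,s_i\rangle+O(\eta^2)$. Therefore
$$b_k=1+\frac{\eta k}{d+1}+O(\eta^2),$$
and $b_0<b_1<\dots<b_{L-1}$ for small $\eta$.

At each site, the captured consumers form an initial segment in $j$. A solution missing some $(i,0)$ captures weight at most $dL+(L-1)$. Any other solution captures weight $(d+1)L+k$, where the digits of $k$ are the last captured indices, and has quality at least $b_k$. Hence all $L$ pairs $(b_k,(d+1)L+k)$ belong to the frontier. This proves part 1.

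For part 2 take $\Pi=CW-\gamma(\alpha)$, where $\gamma$ is positive and strictly increasing with $\gamma(b_k)=k+1$. The maximal profit is $(d+1)L-1$, and the optimal qualities are exactly the $b_k$.

Choose disjoint open intervals $J_k\ni b_k$ above $1/2$. Let $\phi_k$ be an increasing homeomorphism of $\mathbb R$ that is the identity outside $J_k$ and has $\phi_k(b_k)<b_k$. Define instance $k$ by replacing $\alpha$ with $\phi_k^{-1}(\alpha)$ in every attraction function. This replaces $\mathcal B_a$ with $\phi_k\circ\mathcal B_a$ and preserves (R). The only optimal quality of instance $k$ is $\phi_k(b_k)$, which is not optimal in the original instance.

Each question involves a single quality level: the value returned for the first two kinds, and the value specified for the third. If this level is outside $J_k$, the answer for the original instance is also correct for instance $k$. Suppose the algorithm asks fewer than $L$ questions on the original instance. Then some $J_k$ contains none of their levels. The algorithm can be given the same answers on instance $k$, and so returns a solution that is wrong for one of the two instances. □

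The numbers of small problems in Theorems 7 and 11 are thus of optimal order in this setting. For listing the frontier, the operation counts are optimal up to a factor $\log n$ in the plane and $\log^2n$ in dimension three. For $d\ge4$ a polynomial gap remains, and we do not know whether (R) can be dropped for $d\ge3$.

## References

[1] Agarwal, P.K., and Erickson, J. (1999), Geometric range searching and its relatives, in *Advances in Discrete and Computational Geometry*, Contemporary Mathematics 223, AMS, 1-56.

[2] Amenta, N., Bern, M., and Eppstein, D. (1999), Optimal point placement for mesh smoothing, *Journal of Algorithms* 30, 302-322.

[3] Bentley, J.L. (1980), Multidimensional divide-and-conquer, *Communications of the ACM* 23, 214-229.

[4] Bose, P., Miraftab, B., and Tuttle, T. (2026), Containment problems in convex sets, arXiv:2611.08835.

[5] Bukh, B., and Jeffs, R.A. (2022), Enumeration of interval graphs and $d$-representable complexes, arXiv:2203.12063.

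[6] Carrizosa, E., and Plastria, F. (1995), On minquantile and maxcovering optimisation, *Mathematical Programming* 71, 101-112.

[7] Carrizosa, E., and Plastria, F. (1998), Polynomial algorithms for parametric minquantile and maxcovering planar location problems with locational constraints, *TOP* 6, 179-194.

[8] Chazelle, B., Sharir, M., and Welzl, E. (1992), Quasi-optimal upper bounds for simplex range searching and new zone theorems, *Algorithmica* 8, 407-429.

[9] Drezner, Z. (1982), On minimax optimization problems, *Mathematical Programming* 22, 227-230.

[10] Eppstein, D. (2004), Quasiconvex programming, arXiv:cs/0412046.

[11] Hatcher, A. (2002), *Algebraic Topology*, Cambridge University Press.

[12] Matoušek, J. (1993), Range searching with efficient hierarchical cuttings, *Discrete and Computational Geometry* 10, 157-182.

[13] Matoušek, J. (1995), On geometric optimization with few violated constraints, *Discrete and Computational Geometry* 14, 365-384.

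[14] Petručeņa, K. (2026), On a unit ball placement problem: covering the most points in fixed dimension, arXiv:2611.41110.

[15] Plastria, F. (1997), Profit maximising single competitive facility location in the plane, *Studies in Locational Analysis* 11, 115-126.

[16] Plastria, F., and Carrizosa, E. (2001), Location and design of a competitive facility for profit maximisation, preprint, Optimization Online 2003/01/591.
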